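\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bmX}{\bm{X}}
\newcommand{\bmn}{\bm{n}}
\newcommand{\bmm}{\bm{m}}

\title{\textbf{A short proof of the joint law of species discoveries in multiple areas}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two areas are surveyed, a species found in a further sample may be new to its own area or new to the whole study. Colombi, Argiento, Camerlenghi and Paci obtained the joint posterior distribution of the numbers of such discoveries under a Vector of Finite Dirichlet Processes, by summing partition probabilities over all admissible future abundances. We give a short proof of their theorem, for every prior on the number of species and all sample sizes, in which future abundances never appear. Given the number of species, the probability that the discoveries in one area lie in a prescribed set is, up to a constant, the polynomial that defines the generalised factorial coefficients. The theorem then follows from a count of pairs of sets and Bayes' rule. The in-sample distribution is a special case, and the same argument gives the joint law of the local and global discoveries in any number of areas.
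\end{abstract}

\section{Introduction}
\label{section:intro}
An ecologist who has sampled a community must often decide whether to return to the field, and the decision depends on how many species a further sample is likely to reveal. With two areas, the word ``new'' has several meanings. A species may be recorded for the first time in one area, recorded for the first time anywhere, or recognised for the first time as common to both. The corresponding counts are dependent, so planning a survey requires their joint distribution. This paper concerns how that distribution is derived.

\subsection{Results for a single area}
For exchangeable data and a Gibbs-type prior, \citet{LMP07} expressed the posterior law of the number of new species through a ratio of Gibbs weights and a non-central generalised factorial coefficient. \citet{BFN22} review this theory and, for the Pitman--Yor prior, recast it in terms of compound binomial distributions. Gibbs-type priors with negative parameter are mixtures, over the number of species, of symmetric Dirichlet models \citep{GP06}, and conditioning on that number is a familiar device. \citet{MH18} use it to study the induced partition. \citet{RHD25} use it to obtain the expected number of discoveries from the probability of missing one species, without combinatorial calculus. The role of generalised factorial coefficients in occupancy problems is also classical; see \citet{Cha05}.

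\subsection{Results for multiple areas}
The Vector of Finite Dirichlet Processes (Vec-FDP) of \citet{CACP24} gives several areas a common finite list of species, with separate proportions. For two areas, \citet{CACP25} found the joint law of the local and global numbers of species, both in the observed sample (their Theorem 3.1) and in a future sample of any size (their Theorem 4.1). The latter is their main result. For incidence data, \citet{SRD26} derive related predictions under a feature allocation model, by treating separately the species recorded at neither site and those recorded at just one. Their species are detected independently given the size of the pool, which is not the case for abundance samples of fixed size.

The only proof of the main result that we know is the original one \citep[Section S6.4]{CACP25}. It starts from the partially exchangeable partition probability function, deduced from an integral representation in \citet{CACP24}, and sums a ratio of two such functions over pairs of future frequency vectors. The constraints on the two vectors are coupled, and successive reorderings of the species are needed to separate them. The remaining sums are evaluated with three identities: the multivariate Vandermonde formula, the expression of the central generalised factorial coefficients as sums over compositions, and the convolution linking the central and non-central coefficients.

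\subsection{Summary of the contribution}
We work with the \emph{set} of species discovered in each area. Once the total number of species is fixed, the two sets are independent, so there is nothing to decouple. The law of each set is read off the definition of the generalised factorial coefficients, so none of the three identities is needed. The whole proof takes about a page, and its only distributional input is the P\'olya urn rule.

The two theorems are due to \citet{CACP25}, as is the classification of discoveries into five types, which is part of their statement. The passage from containment probabilities to point probabilities is the simplest case of M\"obius inversion \citep{Rota64}, and overlaps of uniformly chosen sets are a standard subject in occupancy theory \citep[see, e.g.,][]{Mit02}. Our contribution is the derivation of the theorems from these elementary ideas, together with its extension to more than two areas.

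Section \ref{section:model} sets out the model. Sections \ref{section:prior} and \ref{section:posterior} state the in-sample and out-of-sample results, and Section \ref{section:discussion} contains closing remarks. Complete proofs are in the Supplementary materials that follow.

\section{Vector of Finite Dirichlet Processes}
\label{section:model}
Let the number of species $M$ have an arbitrary probability mass function $q_M$ on the positive integers. Fix $\gamma_1,\gamma_2>0$ and a diffuse probability measure $P_0$ on a Polish space. Given $M$, draw independently atoms $\tau_1,\dots,\tau_M$ from $P_0$ and weight vectors $\bm w_j\sim\operatorname{Dir}_M(\gamma_j,\dots,\gamma_j)$, $j=1,2$. The Vec-FDP prior is the joint law of the measures $P_j=\sum_{l=1}^M w_{j,l}\delta_{\tau_l}$. Given $(P_1,P_2)$, the observations $X_{j,i}$ are independent, and those from area $j$ have distribution $P_j$.

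We write $(x)_n=x(x+1)\cdots(x+n-1)$ and $(x)_{n\downarrow}=x(x-1)\cdots(x-n+1)$, with empty products equal to one. A binomial coefficient $\binom ab$ is zero unless $0\le b\le a$. The prior $q_M$ enters the results through
\begin{equation}
\label{eqn:V}
V^r_{n_1,n_2}=\sum_{N=1}^\infty q_M(N)\,\frac{(N)_{r\downarrow}}{\prod_{j}(\gamma_jN)_{n_j}},
\qquad 0\le r\le n_1+n_2 .
\end{equation}
The series converges because the fraction is at most $\prod_j\gamma_j^{-n_j}$. The symbol $C$ denotes the generalised factorial coefficients, whose definition is recalled in Section \ref{app:C}.

\subsection{Labels and predictive distribution}
We may realise the observations as $X_{j,i}=\tau_{Z_{j,i}}$, where the \emph{labels} $Z_{j,i}\in\{1,\dots,M\}$ are conditionally independent draws from $\bm w_j$. The atoms are almost surely distinct, so counting species amounts to counting labels. Given $M=N$, the two label sequences are independent of each other and of the atoms. By Dirichlet--multinomial conjugacy, each follows the P\'olya urn rule
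\begin{equation}
\label{eqn:urn}
\P\left(Z_{j,i+1}\in A\mid M=N,\,Z_{j,1},\dots,Z_{j,i}\right)
=\frac{\gamma_j|A|+\#\{h\le i: Z_{j,h}\in A\}}{\gamma_jN+i},
\end{equation}
for all $A\subseteq\{1,\dots,N\}$ and $i\ge0$.

\section{In-sample analysis}
\label{section:prior}
Let $\bmX$ consist of the first $n_j$ observations from area $j$, for $j=1,2$. Denote by $K_{j,n_j}$ the \emph{local} number of distinct species in area $j$, and by $\mathcal K_{n_1,n_2}$ the \emph{global} number in the pooled sample. When these equal $r_j$ and $r$, there are $r_1^*=r-r_2$ species seen only in area 1, $r_2^*=r-r_1$ seen only in area 2, and $t=r_1+r_2-r$ seen in both.

\begin{theorem}[\citealp{CACP25}]
\label{thm:prior}
Under the Vec-FDP prior, for $1\le r_j\le n_j$ and $\max\{r_1,r_2\}\le r\le r_1+r_2$,
\[
\P\left(\mathcal K_{n_1,n_2}=r,\ K_{1,n_1}=r_1,\ K_{2,n_2}=r_2\right)
=V^r_{n_1,n_2}\,\frac{r_1!\,r_2!}{r_1^*!\,r_2^*!\,t!}\prod_{j=1}^2|C(n_j,r_j;-\gamma_j)| .
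\]
\end{theorem}

This result needs no argument of its own. As Section \ref{app:prior} shows, it is the prediction made from an empty sample.

\section{Out-of-sample prediction}
\label{section:posterior}
Suppose that $m_j$ further individuals are to be drawn in area $j$. The numbers of local and global discoveries are
\[
K^{(n_j)}_{j,m_j}=K_{j,n_j+m_j}-K_{j,n_j},
\qquad
\mathcal K^{(n_1,n_2)}_{m_1,m_2}=\mathcal K_{n_1+m_1,n_2+m_2}-\mathcal K_{n_1,n_2}.
\]
The number of shared species grows by $K^{(n_1)}_{1,m_1}+K^{(n_2)}_{2,m_2}-\mathcal K^{(n_1,n_2)}_{m_1,m_2}$, so the joint law of these three counts also governs the discovery of shared species.

\subsection{Joint predictive distribution}
For a sample with $r_j$ distinct species in area $j$, we abbreviate
\begin{equation}
\label{eqn:cj}
c_j(h)=\left|C\left(m_j,h;-\gamma_j,-(\gamma_jr_j+n_j)\right)\right| .
\end{equation}

\begin{theorem}[\citealp{CACP25}]
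\label{thm:post}
Let $n_j,m_j\ge0$, and let $\bmX$ be a sample from the Vec-FDP model with local counts $r_1,r_2$ and global count $r$. For $0\le k_j\le m_j$ and $0\le k\le k_1+k_2$,
\begin{equation}
\label{eqn:main}
\begin{split}
&\P\left(\mathcal K^{(n_1,n_2)}_{m_1,m_2}=k,\ K^{(n_1)}_{1,m_1}=k_1,\ K^{(n_2)}_{2,m_2}=k_2\mid\bmX\right)\\
&\qquad=\frac{V^{r+k}_{n_1+m_1,n_2+m_2}}{V^r_{n_1,n_2}}\;c_1(k_1)\,c_2(k_2)
\sum_{s^*=0}^{k}\sum_{k_1^*=0}^{k-s^*}
\frac{k_1!\,k_2!}{s^*!\,k_1^*!\,k_2^*!}\binom{r_1^*}{s_{12}}\binom{r_2^*}{s_{21}},
\end{split}
\end{equation}
where $k_2^*=k-s^*-k_1^*$, $s_{12}=k_2-k_2^*-s^*$ and $s_{21}=k_1-k_1^*-s^*$.
\end{theorem}

The proof, in Section \ref{app:post}, has one step for each factor in Equation \eqref{eqn:main}. The coefficient $c_j(k_j)$ comes from the probability of discovering one particular set of $k_j$ species in area $j$. The double sum counts the ways in which two such sets can be placed. The ratio of $V$ coefficients results from averaging over $M$.

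\subsection{Discovering species in more than two areas}
The model and the notation extend to areas $j=1,\dots,d$, with sample sizes $\bmn=(n_1,\dots,n_d)$ and $\bmm=(m_1,\dots,m_d)$, and with $V^r_{\bmn}$ given by Equation \eqref{eqn:V}. For a polynomial $f$, let $[f(x)]_k$ be the coefficient of $(x)_{k\downarrow}$ in its expansion in falling factorials. The following by-product is not used in the proofs of the two theorems.

\begin{prop}
\label{prop:d}
Let $d\ge1$, and let $\bmX$ have local counts $r_1,\dots,r_d$ and global count $r$. For $0\le k_j\le m_j$ and $0\le k\le\sum_jm_j$,
\begin{equation}
\label{eqn:djoint}
\begin{split}
&\P\left(\mathcal K^{(\bmn)}_{\bmm}=k,\ K^{(n_j)}_{j,m_j}=k_j\text{ for all }j\mid\bmX\right)\\
&\qquad=\frac{V^{r+k}_{\bmn+\bmm}}{V^r_{\bmn}}
\left[\prod_{j=1}^d c_j(k_j)\,(x+r-r_j)_{k_j\downarrow}\right]_k ,
\end{split}
\end{equation}
and
\begin{equation}
\label{eqn:dglobal}
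\P\left(\mathcal K^{(\bmn)}_{\bmm}=k\mid\bmX\right)
=\frac{V^{r+k}_{\bmn+\bmm}}{V^r_{\bmn}}
\left[\prod_{j=1}^d\bigl(\gamma_j(x+r)+n_j\bigr)_{m_j}\right]_k .
\end{equation}
\end{prop}

See Section \ref{app:d} for the proof. Each polynomial in brackets is a constant times at most $m=\sum_jm_j$ linear factors. Multiplying these in one at a time, by Equation \eqref{eqn:linear}, yields all the coefficients in $O(m^2)$ arithmetic operations on non-negative numbers, whatever the value of $d$.

\section{Discussion}
\label{section:discussion}
The coupled sums in the original derivation arise because species are indexed only once they have been observed, which forces each index to occur in at least one area. Indexing all $M$ species from the outset removes this constraint. The number $M$ is easily integrated out at the end, since it enters only through factorials that merge with those in its posterior distribution.

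\citet{CACP25} close by asking for a way to reach the global numbers of distinct and shared species when $d>2$, without summing over exponentially many overlap statistics. Proposition \ref{prop:d} does this for distinct species. We have not treated the number of species shared by all $d>2$ areas, which is no longer a function of the local and global counts.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

\begin{center}
\Large Supplementary materials
\end{center}

\section{Definition of the generalised factorial coefficients}
\label{app:C}
Following \citet[Ch.~8]{Cha02}, the non-central generalised factorial coefficients are defined by the polynomial identity
\[
(ax+b)_{m\downarrow}=\sum_{h\ge0}C(m,h;a,b)\,(x)_{h\downarrow}.
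\]
They vanish for $h>m$, and the central coefficients are $C(m,h;a)=C(m,h;a,0)$.\footnote{The definition displayed in Section S2 of \citet{CACP25} has the opposite sign in front of $b$. Their theorem, and the convolution formula used to prove it, correspond to the sign adopted here.} Since
\begin{equation}
\label{eqn:linear}
(ax+b)\,(x)_{h\downarrow}=a\,(x)_{(h+1)\downarrow}+(ah+b)\,(x)_{h\downarrow},
\end{equation}
any product of factors $ax+b$ with $a,b\ge0$ has non-negative coefficients in the falling factorials. As $(y)_m=(-1)^m(-y)_{m\downarrow}$, the definition of the numbers in Equation \eqref{eqn:cj} therefore reads
\begin{equation}
\label{eqn:cdef}
(\gamma_jx+\gamma_jr_j+n_j)_{m_j}=\sum_{h\ge0}c_j(h)\,(x)_{h\downarrow}.
\end{equation}

\section{Proofs of the results in Sections \ref{section:prior} and \ref{section:posterior}}

\subsection{Proof of Theorem \ref{thm:post}}
\label{app:post}
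Write $\P_N$ for probability given $M=N$ and the labels of the observed individuals. Let $O_j$ be the set of labels observed in area $j$, let $U$ be the set of the $N-r$ labels observed nowhere, and let $D_j\subseteq O_j^c=\{1,\dots,N\}\setminus O_j$ be the set of labels that the further sample adds in area $j$. The event in Equation \eqref{eqn:main} is
\[
E=\bigl\{\,|D_1|=k_1,\ |D_2|=k_2,\ |(D_1\cup D_2)\cap U|=k\,\bigr\}.
\]

\paragraph{Step 1: one area.}
For $A\subseteq O_j^c$, the event $D_j\subseteq A$ says that all $m_j$ further labels fall in $O_j\cup A$. If the first $i$ of them do, this set contains all $n_j+i$ labels drawn so far in area $j$. By Equation \eqref{eqn:urn}, the next one then falls in it with probability $(\gamma_j|A|+\gamma_jr_j+n_j+i)/(\gamma_jN+n_j+i)$. Hence
\[
\sum_{B\subseteq A}\P_N(D_j=B)
=\frac{(\gamma_j|A|+\gamma_jr_j+n_j)_{m_j}}{(\gamma_jN+n_j)_{m_j}}
=\sum_{B\subseteq A}\frac{|B|!\,c_j(|B|)}{(\gamma_jN+n_j)_{m_j}} .
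\]
The second equality is Equation \eqref{eqn:cdef}, because $A$ has $(|A|)_{h\downarrow}/h!$ subsets of size $h$. The two sums agree for every $A$, so by induction on $|A|$ their terms agree:
\begin{equation}
\label{eqn:set}
\P_N(D_j=B)=\frac{|B|!\,c_j(|B|)}{(\gamma_jN+n_j)_{m_j}},
\qquad B\subseteq O_j^c .
\end{equation}

\paragraph{Step 2: two areas.}
Under $\P_N$ the sets $D_1$ and $D_2$ are independent, so every value of $(D_1,D_2)$ allowed by $E$ has probability $\prod_j k_j!\,c_j(k_j)/(\gamma_jN+n_j)_{m_j}$. To count these values, first choose in $U$ the $s^*$ labels that belong to both sets, the $k_1^*$ that belong only to $D_1$ and the $k_2^*$ that belong only to $D_2$, where $s^*+k_1^*+k_2^*=k$. The remaining $s_{12}$ elements of $D_2$ must come from the $r_1^*$ labels in $O_1\setminus O_2$, and the remaining $s_{21}$ elements of $D_1$ from the $r_2^*$ labels in $O_2\setminus O_1$. This gives
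\[
\frac{(N-r)_{k\downarrow}}{s^*!\,k_1^*!\,k_2^*!}\binom{r_1^*}{s_{12}}\binom{r_2^*}{s_{21}}
\]
choices. Summing over $s^*$ and $k_1^*$, and writing $R$ for the double sum in Equation \eqref{eqn:main}, we get
\begin{equation}
\label{eqn:givenN}
\P_N(E)=\frac{(N-r)_{k\downarrow}}{\prod_j(\gamma_jN+n_j)_{m_j}}\;c_1(k_1)\,c_2(k_2)\,R .
\end{equation}

\paragraph{Step 3: averaging over $M$.}
Let $\Psi$ be the partition of the observed individuals into species. Given $M$ and all labels, past and future, $\bmX$ is obtained by attaching independent draws from $P_0$ to the blocks of $\Psi$. Thus $\P(E\mid\bmX)=\P(E\mid\Psi)$. Moreover, the right-hand side of Equation \eqref{eqn:givenN} depends on the observed labels only through $\Psi$, so it equals $\P(E\mid M=N,\Psi)$.

Given $M=N$, a partition with $r$ blocks can be labelled in $(N)_{r\downarrow}$ ways. If its $l$th block contains $n_{j,l}$ individuals from area $j$, then by Equation \eqref{eqn:urn} each labelling has probability $\prod_{j,l}(\gamma_j)_{n_{j,l}}\big/\prod_j(\gamma_jN)_{n_j}$. The numerator does not involve $N$, so Bayes' rule gives
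\[
\P(M=N\mid\Psi)=\frac{q_M(N)}{V^r_{n_1,n_2}}\,\frac{(N)_{r\downarrow}}{\prod_j(\gamma_jN)_{n_j}} .
\]
Since $(N)_{r\downarrow}(N-r)_{k\downarrow}=(N)_{(r+k)\downarrow}$ and $(\gamma_jN)_{n_j}(\gamma_jN+n_j)_{m_j}=(\gamma_jN)_{n_j+m_j}$, it follows that
\begin{equation}
\label{eqn:average}
\sum_{N}\P(M=N\mid\Psi)\,\frac{(N-r)_{k\downarrow}}{\prod_j(\gamma_jN+n_j)_{m_j}}
=\frac{V^{r+k}_{n_1+m_1,n_2+m_2}}{V^r_{n_1,n_2}} .
\end{equation}
Equations \eqref{eqn:givenN} and \eqref{eqn:average} together give Equation \eqref{eqn:main}. \qed

\subsection{Proof of Theorem \ref{thm:prior}}
\label{app:prior}
Take $n_1=n_2=0$ in Theorem \ref{thm:post}, so that $r=r_j=r_j^*=0$ and $V^0_{0,0}=1$. Only the term with $s_{12}=s_{21}=0$ survives, and it has $k_1^*=k-k_2$, $k_2^*=k-k_1$ and $s^*=k_1+k_2-k$. Renaming $(m_j,k_j,k)$ as $(n_j,r_j,r)$ gives the claim. \qed

\subsection{Proof of Proposition \ref{prop:d}}
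\label{app:d}
Keep the notation of Section \ref{app:post}, whose Steps 1 and 3 do not depend on the number of areas. Put $D=U\cap\bigcup_jD_j$ and $F=\{|D_j|=k_j\text{ for all }j\}$, and let $f$ be the polynomial in brackets in Equation \eqref{eqn:djoint}. For $A\subseteq U$, we have $D\subseteq A$ exactly when each $D_j$ lies within the union of $A$ and the $r-r_j$ labels observed only outside area $j$. By independence and Equation \eqref{eqn:set},
\[
\P_N(F,\,D\subseteq A)
=\prod_{j}\binom{|A|+r-r_j}{k_j}\frac{k_j!\,c_j(k_j)}{(\gamma_jN+n_j)_{m_j}}
=\frac{f(|A|)}{\prod_j(\gamma_jN+n_j)_{m_j}} .
\]
Now $f(|A|)=\sum_{B\subseteq A}|B|!\,[f(x)]_{|B|}$, so the induction of Step 1 shows that $\P_N(F,\,D=B)=k!\,[f(x)]_k/\prod_j(\gamma_jN+n_j)_{m_j}$ for every $B\subseteq U$ of size $k$. Summing over these $\binom{N-r}{k}$ sets gives
\[
\P_N(F,\,|D|=k)=\frac{(N-r)_{k\downarrow}}{\prod_j(\gamma_jN+n_j)_{m_j}}\,[f(x)]_k ,
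\]
and Step 3 yields Equation \eqref{eqn:djoint}. Equation \eqref{eqn:dglobal} follows on summing over $k_1,\dots,k_d$ inside the brackets and applying Equation \eqref{eqn:cdef} with $x+r-r_j$ in place of $x$. \qed

\end{document}
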